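# The Least Cost of Regeneration for Algorithms Wrapped Around a Markov Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The artificial atom of Brockwell and Kadane makes a Markov chain sampler regenerative without any analysis of its kernel, but its tours can be exponentially long in the dimension. We ask how much better any "wrapper" can do. A wrapper generates states only by drawing from a re-entry distribution or by applying the kernel to a state already generated, and it returns a tour with nonnegative weights. We assume that the target, and the kernel apart from rejections, have no atoms. We require the wrapper to remain exact, with bounded moments, under small contaminations of the kernel. If non-reversible contaminations are allowed, the original artificial atom is optimal up to factors that depend only on a spectral gap and a bound on the rejection probability. If the kernel and its contaminations are reversible, the least cost lies between $D^2$ and $4D^2$, where $D$ is given by a variational formula, and the upper bound is achieved by a weighted artificial atom. In a Gaussian example the least cost is exponential in the dimension for rapidly mixing kernels, and polynomial for a slower one.

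**Keywords:** regenerative simulation, artificial atom, lower bounds, reversibility, perfect sampling, umbrella sampling

## 1 Introduction

Regenerative simulation divides the output of a Markov chain Monte Carlo (MCMC) sampler into independent and identically distributed tours. It then needs no burn-in, yields standard errors from classical theory, and permits both parallel computation and unlimited tuning (Mykland et al., 1995; Gilks et al., 1998). The difficulty is to find the regeneration times. The splitting method of Nummelin (1978), as implemented by Mykland et al. (1995), needs a minorization of the kernel and an expression for its transition density.

Brockwell and Kadane (2005) showed how to do without these. They add an artificial state $\alpha$, which the chain leaves by way of a re-entry distribution $\phi$, and they wrap their algorithm around an existing kernel $P$ that is only ever simulated. The price is that tours are long unless $\phi$ overlaps the target $\pi$, and in high dimensions the overlap is usually exponentially small. They left the effect of re-entry on tour lengths for further study. Behind that question is a larger one. Are long tours a defect of their construction, or must every such wrapper pay for them? One might hope that branching, resampling or tempering would bring the cost down to the mixing time of $P$.

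The closest earlier work concerns exact sampling. Asmussen et al. (1992) and Propp and Wilson (1998) studied it for finite chains that can only be simulated. Lee et al. (2014) obtained exact samples from the artificial atom, given a lower bound on the probability of jumping to it. Göbel et al. (2024) showed that on a finite space exact sampling costs little more than mixing, provided that transition probabilities can be computed, however slowly. Bressan et al. (2018) found that reversibility helps in estimating a stationary probability of a finite chain. We know of no previous result that determines the best cost of regeneration for a given kernel.

In this paper we give such a result, for targets and kernels without atoms (rejections are allowed). We consider wrappers that stay exact when the kernel is slightly contaminated, and there are two cases. If the wrapper must tolerate non-reversible contamination, as that of Brockwell and Kadane does, then its cost is at least of the order of the reciprocal overlap, whenever the rejection probability is bounded away from one. Their algorithm attains this order up to a spectral gap. If the wrapper may rely on reversibility, then we determine its least cost within a factor of four, for every kernel and every $\phi$. The artificial atom is again optimal, once the target has been suitably reweighted, and the reweighting can give an exponential gain.

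The parts of our algorithm are familiar. It combines the artificial atom with umbrella sampling (Torrie and Valleau, 1977), the acceptance rule of Barker (1965), and the recycling of rejected proposals (Frenkel, 2004). Regeneration through an auxiliary distribution appears in Geyer and Thompson (1995) and Sahu and Zhigljavsky (2003), and Trebst et al. (2004) choose weights to shorten round trips. Our proofs borrow the sequential information inequality of Wolfowitz (1947), the design duality of Elfving (1952), and the operator view of data augmentation in Liu et al. (1994). The new ingredient is the lower bound. We hide a label in the state, whose memory fades as quickly as we please. Exactness forces the wrapper to correct for the label at every lag, and it therefore pays as much as if the label never faded.

Section 2 defines wrappers and states the two theorems. Section 3 describes the algorithms, and Section 4 gives examples. All proofs are in Appendix A.

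## 2 The Cost of Regeneration

Let $E$ be a standard Borel space and $\pi$ a probability measure on $E$ without atoms. Let $\phi$ be a probability measure with density $\rho$ with respect to $\pi$. Their *overlap* is
$$a=\int \min(1,\rho)\,d\pi .$$
Let $P$ be a $\pi$-invariant kernel, with time reversal $\tilde P$ and rejection probability $r(x)=P(x,\{x\})$. We call $P$ *diffuse* if $P(x,\{y\})=\tilde P(x,\{y\})=0$ whenever $y\ne x$. Metropolis–Hastings kernels with proposal densities on $\mathbb R^d$, and Gibbs samplers with continuous full conditionals, are diffuse.

A *wrapper* is a measurable randomized rule that repeatedly does one of the following:

1. draws a new state from $\phi$;
2. selects a state $x$ already generated, and draws a new state from the kernel at $x$;
3. stops, and assigns weights $W_1,\dots,W_C\ge0$ to the states $X_1,\dots,X_C$ generated so far.

The rule sees the states exactly, and it may be designed with full knowledge of $\pi$, $\phi$ and $P$. The weighted states form a *tour*, of length $N=\sum_iW_i$. The wrapper is *valid* for a kernel $Q$ if, when run with $Q$, it stops almost surely, $0<\mathbb EN<\infty$, and
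$$\mathbb E\sum_i W_ih(X_i)=\pi(h)\,\mathbb EN\quad\text{for all bounded measurable }h. \tag{1}$$
This is the identity that makes the regenerative ratio estimator consistent. Integer weights describe ordinary tours, with repeated states.

For $0<\epsilon<1$, let $\mathcal K_\epsilon$ be the class of $\pi$-invariant kernels $Q$ with $Q(x,\cdot)\ge(1-\epsilon)P(x,\cdot)$ for all $x$. Let $\mathcal K_\epsilon^{\rm rev}$ consist of its $\pi$-reversible members. A wrapper is *admissible* for one of these classes if it is valid for every $Q$ in the class and
$$B=\sup_Q\ (\mathbb E_QC+\mathbb E_QN^2)<\infty . \tag{2}$$
This expresses the idea that the wrapper does not depend on the details of the kernel. The value of $\epsilon$ may be as small as we like.

The *cost* of a wrapper is
$$\Gamma=\mathbb EC\cdot\frac{\mathbb EN^2}{(\mathbb EN)^2}, \tag{3}$$
evaluated with the kernel $P$ itself. The second factor is one plus the squared coefficient of variation of the tour length, which Mykland et al. (1995) and Brockwell and Kadane (2005) use to decide whether enough tours have been run. Thus $\Gamma$ is the number of draws per effective tour. An exact sampler is a wrapper with one weight equal to one and the others zero, and then $\Gamma=\mathbb EC$.

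Write $\Pi(x,\cdot)=\pi$ and $\gamma=1-\|P-\Pi\|^2$, where the norm is the operator norm on $L^2(\pi)$.

**Theorem 2.1** *Suppose that $P$ is diffuse and that $r\le1-\delta$ for some $\delta>0$. Let $0<\epsilon<1$.*

1. *Every wrapper admissible for $\mathcal K_\epsilon$ has $\Gamma\ge \delta/(9a)$.*
2. *If $\gamma>0$, then the artificial atom (Algorithm 3.1, with $k=\beta$) is admissible for $\mathcal K_\epsilon$ and has $\Gamma\le 8/(\gamma a)$.*

Now let $P$ be reversible. For a bounded measurable symmetric function $s$ on $E\times E$, define its local mean and variance by
$$g_s(x)=\int s(x,y)P(x,dy),\qquad v_s(x)=\int\big(s(x,y)-g_s(x)\big)^2P(x,dy),$$
and put
$$D=\sup\big\{\pi(g_s):\ \phi(g_s^2)\le1,\ \ v_s\le1\ \ \pi\text{-a.e.}\big\}. \tag{4}$$
This resembles the dual formula for a transportation distance from $\phi$ to $\pi$, with the local variance in place of a squared Lipschitz constant. Taking $s=1$ shows that $D\ge1$. The following is our main result.

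**Theorem 2.2** *Suppose that $P$ is diffuse and $\pi$-reversible. Let $0<\epsilon<1$.*

1. *Every wrapper admissible for $\mathcal K^{\rm rev}_\epsilon$ has $\Gamma\ge D^2$. In particular, there is no such wrapper if $D=\infty$.*
2. *If $D<\infty$, then the weighted artificial atom (Algorithm 3.2), with suitable parameters not depending on $\epsilon$, is admissible for $\mathcal K^{\rm rev}_\epsilon$ and has $\Gamma\le4D^2$.*

## 3 Simulation Algorithms

Let $f$ be an unnormalized density of $\pi$, with integral $\beta$. We also write $\phi$ for the density of the re-entry distribution, so that $\rho=\beta\phi/f$.

### 3.1 The Artificial Atom

One excursion from $\alpha$ in the hybrid scheme of Brockwell and Kadane (2005), with constant $k>0$, is the following wrapper.

**Algorithm 3.1: Artificial Atom**

1. Draw $X$ from $\phi$. With probability $1-\min\{1,f(X)/(k\phi(X))\}$, stop with an empty tour.
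2. Give $X$ weight one, and replace $X$ by a draw from $P(X,\cdot)$.
3. With probability $\min\{1,k\phi(X)/f(X)\}$, stop. Otherwise go to Step 2.

### 3.2 A Weighted Artificial Atom

Choose a positive function $\omega$ with $\pi(\omega)<\infty$, and a constant $k>0$, such that
$$\kappa(x)=\frac{k\phi(x)}{\omega(x)f(x)}\le1 .$$

**Algorithm 3.2: Weighted Artificial Atom**

1. Draw $X$ from $\phi$.
2. Draw $Y$ from $P(X,\cdot)$. Add $1/(\omega(X)+\omega(Y))$ to the weight of $X$ and to the weight of $Y$.
3. With probability $\omega(Y)/(\omega(X)+\omega(Y))$, replace $X$ by $Y$.
4. With probability $\kappa(X)$, stop. Otherwise go to Step 2.

The algorithm attaches an artificial atom to a chain with target $\omega f$, and the weights restore the target $f$. It can be run without knowing $\beta$. If an ordinary regenerative sequence is wanted, the weights can be multiplied by a large constant and rounded at random, which changes $\Gamma$ by an arbitrarily small amount.

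### 3.3 Bounds on the Least Cost

A set that is hard to enter makes $D$ large, and a good annealing path makes it small. Let $K_\omega$ denote the kernel of the move made in Steps 2 and 3 above. It is reversible with respect to $\omega\pi$.

**Proposition 3.1** *Let $P$ be $\pi$-reversible.*

1. *If $0<\eta<1$, $\phi(A^c)\le\eta$, and $P(x,A)\le\eta$ for all $x\notin A$, then $D^2\ge(1-\eta)^2\pi(A^c)^2/\eta$.*
2. *Let $\nu_0=\phi,\nu_1,\dots,\nu_n=\pi$ be probability measures. Suppose that, for $j\ge1$, $\nu_j=\omega_j\pi$ with $\omega_j>0$, and that $K_{\omega_j}$ has spectral gap $\gamma_j>0$. Then*
$$D\le1+\sum_{j=1}^n\sqrt{\chi^2(\nu_{j-1}\|\nu_j)/\gamma_j}.$$

## 4 Examples

### 4.1 Two Extreme Kernels

If $P$ never moves, then $v_s=0$ and $D^2=1+\chi^2(\pi\|\phi)$. This is exactly the cost of importance sampling.

At the other extreme let $P=\Pi$. Proposition 3.1 with $A=\{\rho>1\}$ gives $D^2\ge(1-a)^4/a$, while Algorithm 3.1 costs at most $8/a$. Here the original algorithm is optimal up to a constant, even among wrappers that use reversibility.

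In this case every kernel in $\mathcal K^{\rm rev}_\epsilon$ is within $\epsilon^n$ of $\pi$ in total variation after $n$ steps. Nevertheless, an admissible wrapper needs at least $(1-a)^4/a$ draws on average to produce one exact sample. The finite-space equivalence of Göbel et al. (2024) between mixing and exact sampling therefore has no counterpart for wrappers.

### 4.2 A Gaussian Autoregression

Let $\pi=N(0,I_d)$, and let $\phi=N(\mathbf 1,I_d)$, which is off by one standard deviation in each coordinate. Take
$$P(x,\cdot)=N\big(\varrho x,(1-\varrho^2)I_d\big),\qquad 0\le\varrho<1.$$
This kernel arises in data augmentation and in exact Hamiltonian Monte Carlo. Put
$$\zeta=\frac{1-\varrho}{1+\varrho},\qquad I=\frac{d\,\zeta}{2(1+\sqrt\zeta)^2}.$$

**Proposition 4.1** *There is an absolute constant $c$ such that*
$$\tfrac18e^{I}\le D^2\le c\,\big(d/\zeta+d^{5/2}\sqrt\zeta\big)\,e^{I}.$$

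The overlap is at most $e^{-d/8}$. By Theorem 2.1, a wrapper admissible for $\mathcal K_\epsilon$ costs at least $e^{d/8}/9$, whatever the value of $\varrho$.

With reversibility, the exponent falls from $d/8$ to $I$. It is still proportional to $d$ for each fixed $\varrho$, but it decreases as the kernel mixes more slowly. At $\zeta=1/d$, Algorithm 3.2 with suitable weights regenerates at cost $O(d^2)$. Intuitively, a tour has to find its way back to $\phi$, and a kernel that takes large steps offers no small ones that the weights can select.

## 5 Discussion

Under the assumptions of Section 2, no admissible wrapper around a reversible kernel improves on the best weighted artificial atom by more than a factor of four. This includes wrappers that use branching, particle resampling or Bernoulli factories, and those that temper by accepting or rejecting the moves of $P$. When $D$ is large, one must change $\phi$ or $P$, or use more information about $P$.

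The results have several limits. They do not cover methods that use transition densities or couplings, methods that build new kernels for tempered targets, or estimators with signed weights. The cost $\Gamma$ concerns the completion of tours, and is not the asymptotic variance of a particular estimator. The two bounds in Theorem 2.1 differ by a factor of order $1/(\gamma\delta)$. Finally, the optimal $\omega$ depends on $\pi$, $\phi$ and $P$, and we prove only that it exists. Since $\omega$ can be changed between tours, it would be worthwhile to study how quickly it can be learned.

## A Appendix

We first show that an admissible wrapper must be correct about a label that it cannot see. We then prove the two theorems and the two propositions.

We call the complete record of a wrapper, including its internal randomness, a *run*. The states of a run form a forest. Draws from $\phi$ are the *roots*, and each call to the kernel is an edge. An edge is a *move* if its two states differ.

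In a run with $P$, each state has a law absolutely continuous with respect to $\pi$, by induction on the draws. If $P$ is diffuse, then almost surely each root and each move produces a state different from all earlier ones.

### A.1 Hidden Labels

Let $\ell:E\to[-\frac12,\frac12]$ be measurable. A labelled state is a pair $z=(x,\sigma)$ with $\sigma=\pm1$. A *fresh* label at $x$ is an independent sign with mean $\ell(x)$. Let $\bar\pi$ and $\bar\phi$ be $\pi$ and $\phi$ with fresh labels attached. Let $\bar P$ draw $y$ from $P(x,\cdot)$, keep the label if $y=x$, and otherwise attach a fresh one. Then $\bar P$ is $\bar\pi$-invariant, and its time reversal is built in the same way from $\tilde P$.

**Lemma A.1** *Let $P$ be diffuse. Let $q(z,z')$ be measurable with $|q-1|\le\epsilon/2$, and suppose that $q\bar P$ is a $\bar\pi$-invariant Markov kernel. Suppose either that a wrapper is admissible for $\mathcal K_\epsilon$, or that $P$ is reversible, $q$ is symmetric and the wrapper is admissible for $\mathcal K_\epsilon^{\rm rev}$.*

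*Run the wrapper with $\bar\phi$ and $q\bar P$, without showing it the labels. Then it stops almost surely, $\mathbb EN^2\le B$, and*
$$\mathbb ES=\pi(\ell)\,\mathbb EN,\qquad\text{where } S=\sum_iW_i\sigma_i. \tag{5}$$

**Proof:** We imitate the labels by a rapidly oscillating function on $E$. Take a refining sequence of finite measurable partitions that separates points. For the $n$th partition, attach to the cells independent uniform variables $U$ on $[-1,1]$. Let $\sigma_n(x)=1$ if the variable of the cell containing $x$ is at most $\ell(x)$, and let $\sigma_n(x)=-1$ otherwise. Define
$$q_n(x,y)=q\big((x,\sigma_n(x)),(y,\sigma_n(y))\big),$$
$$R_n(x)=\int q_n(x,y)P(x,dy),\qquad \tilde R_n(y)=\int q_n(x,y)\tilde P(y,dx).$$

Fix $x$ and condition on the variable of its cell. The other cells contribute independently to $R_n(x)$. Since $P$ is diffuse, the sum over cells $A$ of $P(x,A\setminus\{x\})^2$ tends to zero. Hence the conditional variance of $R_n(x)$ tends to zero, and its conditional mean tends to $\int q(z,z')\bar P(z,dz')=1$. So $R_n(x)\to1$ in probability. In the same way, invariance of $q\bar P$ gives $\tilde R_n(y)\to1$ in probability for $\pi$-almost every $y$. Since $\pi$ has no atoms, we also have $\pi(\sigma_n)\to\pi(\ell)$ in probability.

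Next we make an exactly invariant kernel. Put
$$q_n'(x,y)=\frac{q_n(x,y)}{\max\{1,R_n(x),\tilde R_n(y)\}},$$
$$u_n(x)=1-\int q_n'(x,y)P(x,dy),\qquad \tilde u_n(y)=1-\int q_n'(x,y)\tilde P(y,dx).$$
The functions $u_n$ and $\tilde u_n$ are nonnegative and have the same integral under $\pi$. Set
$$Q_n(x,dy)=q_n'(x,y)P(x,dy)+u_n(x)\frac{\tilde u_n(y)}{\pi(\tilde u_n)}\pi(dy),$$
where the fraction is taken to be one if its denominator vanishes. This is a $\pi$-invariant Markov kernel. Since $q_n'\ge(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$, it belongs to $\mathcal K_\epsilon$. In the symmetric case it is reversible. Applying (1) with $Q_n$ and $h=\sigma_n$ gives
$$\mathbb E\Big[\sum_iW_i\sigma_n(X_i)\,\Big|\,U\Big]=\pi(\sigma_n)\,\mathbb E[N\mid U]. \tag{6}$$

Now fix $j$, and consider the first $j$ draws of a run, together with their labels $\sigma_n(X_i)$. Given $U$, their law under $Q_n$ dominates the measure with density $\prod q_n'$ with respect to their law under $P$, the product being over edges. Under $P$ the run is independent of $U$. Therefore $\prod q'_n-\prod q_n\to0$ boundedly and in probability. Also, distinct states lie in distinct cells with probability tending to one, and on that event the labels have exactly their distribution under $\bar\phi$ and $\bar P$.

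After averaging over $U$, the law under $Q_n$ thus dominates a measure that converges in total variation to the law under $\bar\phi$ and $q\bar P$. Both laws are probability measures, so the former converges to the latter in total variation.

By (2), $\Pr(C>j)\le B/j$ for every $n$. Hence the limiting run stops almost surely, and the laws of the complete runs converge in total variation. The bound $\mathbb E[N^2\mid U]\le B$ passes to the limit and gives uniform integrability. Averaging (6) over $U$ and letting $n\to\infty$ yields (5). $\square$

### A.2 Proof of Theorem 2.1

*Part 1.* Let $J(y,\cdot)$ be $\tilde P(y,\cdot)$ conditioned on leaving $y$. The measure $(1-r)\pi$ is invariant for $J$. For any $\ell$ as above and $0<\lambda\le\epsilon/6$, take $q=1$ when $y=x$, and otherwise
$$q\big((x,\sigma),(y,\sigma')\big)=1+\lambda\,\frac{\sigma'\,(\sigma-J\ell(y))}{1+\sigma'\ell(y)}.$$
Then $|q-1|\le3\lambda$. Averaging $q$ over a fresh $\sigma'$ gives one. So does averaging over $x\sim J(y,\cdot)$ and a fresh $\sigma$. Hence Lemma A.1 applies.

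Under $q\bar P$ the unlabelled run is an ordinary run with $P$. After a move to $y$, the new label has conditional mean $\ell(y)+\lambda(\sigma-J\ell(y))$.

Let $\Pr^*$ be the law of a run with $P$ together with an index $i$, weighted by $W_i/\mathbb EN$. Let $Z_0=X_i,Z_1,\dots,Z_T$ be the distinct states on the path from $X_i$ back to its root. Iterating the formula for the conditional mean gives
$$\mathbb E[\sigma_i\mid\text{run}]=\ell(Z_0)+\sum_{j=1}^T\lambda^j\big(\ell(Z_j)-J\ell(Z_{j-1})\big).$$
By (1), $Z_0$ has law $\pi$ under $\Pr^*$. So (5) says that
$$\sum_{j\ge1}\lambda^j\,\mathbb E^*\big[\ell(Z_j)-J\ell(Z_{j-1});\,T\ge j\big]=0$$
for all small $\lambda>0$. Every coefficient must vanish, for every $\ell$.

The measures $\eta_j=\Pr^*(Z_j\in\cdot,\ T\ge j)$ therefore satisfy $\eta_j\le\eta_{j-1}J$. Since $\eta_0=\pi\le(1-r)\pi/\delta$, induction gives $\eta_j\le(1-r)\pi/\delta\le\pi/\delta$. It follows that, for any set $A$ and any $t>0$,
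$$\Pr{}^*(Z_T\in A,\ T+1\le t)\le t\,\pi(A)/\delta. \tag{7}$$

For an event $F$ depending only on the run, the Cauchy–Schwarz inequality gives $\Pr^*(F)^2\le\Gamma\Pr(F)/\mathbb EC$. The probability that some root lies outside $A$ is at most $\phi(A^c)\,\mathbb EC$. Also $T+1\le C$, and $\Pr(C>t)\le\mathbb EC/t$. Combining these facts with (7),
$$1\le\sqrt{\Gamma\phi(A^c)}+\sqrt{\Gamma/t}+t\,\pi(A)/\delta .$$

Take $A=\{\rho>1\}$, so that $\pi(A)+\phi(A^c)=a$. If $\pi(A)=0$, then $a=1$, and the claim follows from $\Gamma\ge1$. Otherwise take $t=\delta/(3\pi(A))$. Then
$$\tfrac23\le\sqrt\Gamma\Big(\sqrt{\phi(A^c)}+\sqrt{3\pi(A)/\delta}\Big)\le\sqrt{4\Gamma a/\delta},$$
which is the required bound.

*Part 2.* Let $w=\min(1,\rho)$, and let $M$ denote multiplication by $1-w$. For $u\in L^2(\pi)$,
$$\|PMu\|^2\le(1-\gamma)\|Mu\|^2+\gamma\,\pi(Mu)^2\le(1-\gamma a)\|u\|^2,$$
because $\pi((1-w)^2)\le1-a$.

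The first state of the tour has the defective law $w\pi=\pi-\pi PM$. The mean occupation measure is thus $\sum_{j\ge0}(w\pi)(PM)^j=\pi$. So (1) holds, with $\mathbb EN=1$ and $\mathbb EC=2$. By the Markov property,
$$\mathbb EN^2\le2\sum_{j\ge0}\pi\big((PM)^j1\big)\le \frac{2}{1-\sqrt{1-\gamma a}}\le\frac4{\gamma a}.$$
This bounds $\Gamma$. For $Q\in\mathcal K_\epsilon$ we have $\|Q-\Pi\|\le(1-\epsilon)\|P-\Pi\|+\epsilon<1$, so the same calculation proves admissibility. $\square$

### A.3 The Lower Bound in Theorem 2.2

Fix a bounded symmetric $s$, and write $g=g_s$ and $v=v_s$. Let $m_0$ be the expected number of roots in a run with $P$. Let $\mu_0(A)$ be the expected number of calls to the kernel from states in $A$. We shall prove that
$$\pi(g)^2\le\frac{\mathbb EN^2}{(\mathbb EN)^2}\,\big(m_0\,\phi(g^2)+\mu_0(v)\big). \tag{8}$$
Since $\mu_0\ll\pi$ and $m_0+\mu_0(E)=\mathbb EC$, this implies $\Gamma\ge D^2$.

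*Step 1: a family of labelled kernels.* For $0\le\lambda<1$ and small $\theta$, take $\ell=\theta g$ and
$$q\big((x,\sigma),(y,\sigma')\big)=\begin{cases}\dfrac{1+\lambda\sigma\sigma'+\theta s(x,y)(\sigma+\sigma')}{(1+\theta\sigma g(x))(1+\theta\sigma' g(y))},&y\ne x,\\[3mm] \dfrac{1+\theta\sigma s(x,x)}{1+\theta\sigma g(x)},&y=x,\ \sigma'=\sigma.\end{cases}$$
Put $q=1$ in the remaining case, which never occurs.

Given $y$, the average of $q$ over the next label is $(1+\theta\sigma s(x,y))/(1+\theta\sigma g(x))$. This integrates to one under $P(x,\cdot)$. As $q$ is symmetric, $q\bar P$ is a $\bar\pi$-reversible Markov kernel.

Write $\mathbb E_{\lambda,\theta}$ for expectation with this kernel and with $\bar\phi$. When $\lambda\le\epsilon/4$ and $\theta$ is small, Lemma A.1 gives
$$\mathbb E_{\lambda,\theta}S=\theta\,\pi(g)\,\mathbb E_{\lambda,\theta}N,\qquad \mathbb E_{\lambda,\theta}N^2\le B. \tag{9}$$

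At $\theta=0$, for every $\lambda<1$, the unlabelled run is an ordinary run with $P$. Given that run, the roots have independent fair labels. The labels form a Markov chain along the edges, with correlation $\lambda_e=\lambda$ across a move and $\lambda_e=1$ across any other edge.

The likelihood ratio of a single draw, for $\theta$ against $0$, is $1+\theta\psi+O(\theta^2)$ uniformly. For a root $(x,\sigma)$, the score is $\psi=\sigma g(x)$. For an edge $e$ from $(x,\sigma)$ to $(y,\sigma')$, it is
$$\psi=\sigma b_e+s_e\,\frac{\sigma'-\lambda_e\sigma}{1+\lambda_e},\qquad\text{where } s_e=s(x,y),\quad b_e=s_e-g(x). \tag{10}$$
The scores are bounded martingale differences. The conditional variance is $\phi(g^2)$ for a root, and at most $v(x)+(1-\lambda)\|s\|_\infty^2$ for an edge. Their sum $\Psi$ over the run therefore satisfies
$$\mathbb E_{\lambda,0}\Psi^2\le m_0\,\phi(g^2)+\mu_0(v)+(1-\lambda)\|s\|_\infty^2\,\mathbb EC. \tag{11}$$

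*Step 2: differentiation in $\theta$.* Fix $\lambda\le\epsilon/4$, and take expectations at $\theta=0$ unless otherwise indicated. Let $L$ be the likelihood ratio of the complete run. Let $L_n$ and $\Psi_n$ be the likelihood ratio and score of its first $n$ draws. By dominated convergence, the derivative of $\mathbb E_{\lambda,\theta}[S;C\le n]$ at zero is $\mathbb E[S\Psi;C\le n]$.

For the remainder, write $L-1=(\sqrt L+1)(\sqrt L-1)$ and use the second part of (9). This gives
$$\big|\mathbb E[S(L-1);C>n]\big|\le2\sqrt B\ \mathbb E\big[(\sqrt L-1)^2;C>n\big]^{1/2}.$$
Split $\sqrt L-1$ into $\sqrt{L_n}-1$ and $\sqrt L-\sqrt{L_n}$. For the first part,
$$\lim_{\theta\to0}\theta^{-2}\,\mathbb E\big[(\sqrt{L_n}-1)^2;C>n\big]=\tfrac14\mathbb E[\Psi_n^2;C>n].$$
For the second, use $(\sqrt t-1)^2\le t-1-\log t$ with $t=L/L_n$. Each draw has Kullback–Leibler divergence at most $c\theta^2$, with $c$ independent of $n$, so
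$$\mathbb E(\sqrt L-\sqrt{L_n})^2\le c\,\theta^2\,\|L_n\|_\infty\,\mathbb E(C-n)_+ .$$
Here $\|L_n\|_\infty\to1$ as $\theta\to0$. Both $\mathbb E[\Psi_n^2;C>n]$ and $\mathbb E(C-n)_+$ tend to zero as $n\to\infty$, the former because $\Psi_n\to\Psi$ in $L^2$.

It follows that $\mathbb E_{\lambda,\theta}S$ has derivative $\mathbb E[S\Psi]$ at zero. The same argument shows that $\mathbb E_{\lambda,\theta}N$ is continuous at zero. Hence (9) gives
$$\mathbb E_{\lambda,0}[S\Psi]=\pi(g)\,\mathbb EN,\qquad 0\le\lambda\le\epsilon/4. \tag{12}$$

*Step 3: continuation in $\lambda$.* We show that (12) holds for all $\lambda\in[0,1)$. Let $|i,j|$ be the number of moves on the path between two states, and interpret $\lambda^{|i,j|}$ as zero if they lie in different trees. Let $e^-$ and $e^+$ be the initial and final states of an edge $e$, and let $o$ be the root of $i$.

Since $\mathbb E[\sigma_i\sigma_j\mid\text{run}]=\lambda^{|i,j|}$, equation (10) shows that $\mathbb E_{\lambda,0}[\sigma_i\Psi\mid\text{run}]$ is the polynomial
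$$y_i(\lambda)=\lambda^{|i,o|}g(X_o)+\sum_e\lambda^{|i,e^-|}\,b_e+(1-\lambda)\sum_e{}'\,\lambda^{|i,e^+|}s_e ,$$
where the last sum is over the moves on the path from $o$ to $i$.

Let $\lambda$ be complex, with $|\lambda|\le R<1$. The first and last terms are bounded by a constant depending only on $R$ and $s$.

For the middle term, identify equal states, and index the distinct states by the draw at which they first appear. Define a vector $\xi_i\in\ell^2(\mathbb N)$ by $\xi_i(p)=\lambda^{|p,i|}$ if $p$ is $i$ or an ancestor of $i$, and $\xi_i(p)=0$ otherwise. Then $\|\xi_i\|^2\le(1-R^2)^{-1}$. Summing a geometric series over common ancestors gives
$$\lambda^{|i,j|}=\sum_pc_p\,\xi_i(p)\,\xi_j(p),$$
where $c_p=1$ for roots and $c_p=1-\lambda^2$ otherwise. So the middle term is at most
$$2(1-R^2)^{-1/2}\Big\|\sum_eb_e\,\xi_{e^-}\Big\|$$
in absolute value, for all $i$ simultaneously.

The vector $\xi_{e^-}$ is known before the draw $e$ is made, and $b_e$ has conditional mean zero. The sum is therefore a stopped Hilbert-space martingale, with second moment at most $\|s\|_\infty^2(1-R^2)^{-1}\mathbb EC$. We conclude that
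$$\sup_{|\lambda|\le R}\ \mathbb E\max_i|y_i(\lambda)|^2<\infty .$$

By the Cauchy–Schwarz inequality and $\mathbb E[N^2;C>n]\to0$, the polynomials $\mathbb E[\sum_iW_iy_i(\lambda);C\le n]$ converge uniformly on $|\lambda|\le R$. Their limit is analytic in the unit disc, and it equals $\mathbb E_{\lambda,0}[S\Psi]$ on $[0,1)$. By (12) it is constant.

Finally, $|S|\le N$, so for every $\lambda\in[0,1)$,
$$\pi(g)^2(\mathbb EN)^2\le\mathbb EN^2\cdot\mathbb E_{\lambda,0}\Psi^2.$$
Inserting (11) and letting $\lambda\uparrow1$ proves (8). $\square$

### A.4 Analysis of Algorithm 3.2

We first obtain the weight function by duality.

**Lemma A.2** *If $D<\infty$, there are a constant $m\ge1$ and a function $\omega_0\ge0$, with $m+\pi(\omega_0)\le D^2$, such that for all bounded symmetric $s$,*
$$\pi(g_s)^2\le m\,\phi(g_s^2)+\pi(\omega_0v_s). \tag{13}$$

**Proof:** Consider the pairs $(t,u)\in\mathbb R\times L^\infty(\pi)$ such that $t\ge\phi(g_s^2)$ and $u\ge v_s$ for some $s$ with $\pi(g_s)=1$. They form a convex set. By (4), this set is disjoint from the open convex set $\{t<D^{-2},\ \operatorname{ess\,sup}u<D^{-2}\}$.

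A separating functional is bounded above on the latter set, so it is positive. After scaling, we obtain $m\ge0$ and a positive functional $\Lambda$ on $L^\infty(\pi)$, with $m+\Lambda(1)=D^2$, such that
$$\pi(g_s)^2\le m\,\phi(g_s^2)+\Lambda(v_s)\quad\text{for all }s.$$

By the decomposition theorem of Yosida and Hewitt (1952), $\Lambda(u)=\pi(\omega_0u)+\Lambda'(u)$, where $\omega_0\ge0$ and $\Lambda'$ is positive and purely finitely additive. The last property means that there are decreasing sets $A_n$, with $\pi(A_n)\to0$, such that $\Lambda'$ gives no mass to any $A_n^c$.

Apply the inequality to $s_n(x,y)=s(x,y)1\{x,y\notin A_n\}$. Since $v_{s_n}=0$ on $A_n$, the term $\Lambda'(v_{s_n})$ vanishes. Also $P(x,A_n)\downarrow0$ for $\pi$-almost every $x$, so $g_{s_n}\to g_s$ and $v_{s_n}\to v_s$ boundedly and almost everywhere. This proves (13), and $s=1$ gives $m\ge1$. $\square$

We run Algorithm 3.2 with
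$$\omega=\omega_0+m\rho+\tfrac12,\qquad k=m\beta,$$
so that $\kappa=m\rho/\omega\le1$. Put $\mu=\omega\pi$, and note that $\mu(E)\le D^2+\frac12$.

**Lemma A.3** *Let $Q$ be $\pi$-reversible, and compute $g_s$ and $v_s$ with $Q$. Suppose that for some $R<\infty$,*
$$\pi(g_s)^2\le R\,\big(m\,\phi(g_s^2)+\mu(v_s)\big)\quad\text{for all bounded symmetric }s. \tag{14}$$
*Then Algorithm 3.2 is valid for $Q$, and*
$$\mathbb EN=\frac1m,\qquad \mathbb EC=1+\frac{\mu(E)}m,\qquad \mathbb EN^2\le\frac1m\Big(2R-\frac1{\mu(E)}\Big).$$

**Proof:** Let $\mathcal H$ be the space of symmetric functions in $L^2(\mu(dx)Q(x,dy))$. The map $Gs=g_s$ is a contraction from $\mathcal H$ to $L^2(\mu)$. By reversibility its adjoint is
$$G^*u(x,y)=\frac{\omega(x)u(x)+\omega(y)u(y)}{\omega(x)+\omega(y)}.$$
Steps 2 and 3 of the algorithm have the kernel $K=GG^*$, and $\mu(v_s)=\|s\|^2-\|Gs\|^2$. Let $M$ denote multiplication by $1-\kappa$.

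Since $m\phi=\kappa\mu$, the state from which the $(j+1)$th call is made has defective density $m^{-1}(MK)^j\kappa$ with respect to $\mu$. As $\kappa=1-MK1$, these densities sum to $(1-u)/m$, where $u$ is the decreasing limit of $(MK)^n1$.

We have $u=MKu$. Integrating against $\mu$ shows that $\kappa Ku=0$, so $Ku=u$ and $\kappa u=0$. The function $s=G^*u$ then has $g_s=u$, $\mu(v_s)=0$ and $\phi(g_s^2)=0$. By (14), $u=0$ almost everywhere.

Hence the pairs $(X,Y)$ drawn in Step 2 have mean occupation measure $m^{-1}\mu(dx)Q(x,dy)$. This gives the value of $\mathbb EC$. By symmetrization it also gives
$$\mathbb E\sum_iW_ih(X_i)=\frac1m\iint\frac{h(x)+h(y)}{\omega(x)+\omega(y)}\,\omega(x)\,\pi(dx)Q(x,dy)=\frac{\pi(h)}m ,$$
which proves validity and the value of $\mathbb EN$.

The unordered pairs form a killed Markov chain with operator $H=G^*MG$, which is self-adjoint and satisfies $0\le H\le I$. Each pair adds $F=G^*(1/\omega)$ to $N$. Therefore
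$$m\,\mathbb EN^2=2\sum_{j\ge0}\langle F,H^jF\rangle-\|F\|^2 .$$

Now $\langle F,s\rangle=\pi(g_s)$ and $\langle s,(I-H)s\rangle=\mu(v_s)+m\,\phi(g_s^2)$. Applying (14) to the bounded function $s_n=\sum_{j<n}H^jF$ gives
$$\langle F,s_n\rangle^2\le R\,\langle s_n,F-H^nF\rangle\le R\,\langle F,s_n\rangle .$$
So the series is at most $R$. Lastly, $\langle F,1\rangle=1$ implies $\|F\|^2\ge1/\mu(E)$. $\square$

**Proof of Theorem 2.2, Part 2:** By (13), condition (14) holds for $P$ with $R=1$. Thus
$$\Gamma\le\big(m+\mu(E)\big)\big(2-1/\mu(E)\big)\le2m+2\mu(E)-1\le4D^2 .$$

For admissibility, let $Q\in\mathcal K_\epsilon^{\rm rev}$. Write $g,v$ and $g',v'$ for the local means and variances of $s$ under $P$ and $Q$ respectively, and put $\Delta=g'-g$. Then $v'\ge(1-\epsilon)(v+\Delta^2)$. Using (13), $m\phi\le\mu$ and $\pi\le2\mu$, we obtain
$$\pi(g')^2\le2\pi(g)^2+4\mu(\Delta^2)\le4m\,\phi(g'^2)+8\mu(\Delta^2)+2\mu(v).$$
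So (14) holds for every such $Q$ with $R=8/(1-\epsilon)$, and Lemma A.3 gives (1) and (2). $\square$

### A.5 Bounds on $D$

**Proof of Proposition 3.1:** For the first part, take $s=1\{x,y\notin A\}$. Then $v_s\le\eta$, $\phi(g_s^2)\le\eta$ and $\pi(g_s)\ge(1-\eta)\pi(A^c)$. Now rescale $s$.

For the second part, let $s$ satisfy the constraints in (4), and define $G$ as above with $\mu=\nu_j$ and $Q=P$. Since $t-t^2\le1-t$ for real $t$,
$$\gamma_j\operatorname{Var}_{\nu_j}(g_s)\le\langle Gs,(I-GG^*)Gs\rangle\le\langle s,(I-G^*G)s\rangle=\nu_j(v_s)\le1.$$
Hence $|\nu_j(g_s)-\nu_{j-1}(g_s)|^2\le\chi^2(\nu_{j-1}\|\nu_j)/\gamma_j$. Sum the resulting bounds over $j$, and use $|\phi(g_s)|\le1$. $\square$

**Proof of Proposition 4.1:** Rotate coordinates so that $\phi$ has mean $(b,0,\dots,0)$, with $b=\sqrt d$. Replace $s$ by its conditional expectation given the first coordinates of a stationary pair $(X,Y)$. This preserves symmetry and $\pi(g_s)$, and by Jensen's inequality it preserves both constraints in (4). So we may work in one dimension, with $\phi=N(b,1)$.

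Put $\tau^2=1-\varrho^2$ and $t=b/(1+\sqrt\zeta)$. Then $\sqrt\zeta\le\tau\le2\sqrt\zeta$, and $I=\zeta t^2/2=(b-t)^2/2$.

For the lower bound, take $A=(t,\infty)$. The Gaussian tail bound gives $\phi(A^c)\le e^{-I}/2$, and also $P(x,A)\le e^{-I}/2$ for $x\le t$. Proposition 3.1 yields $D^2\ge e^I/8$.

For the upper bound, let $s$ satisfy the constraints, and let $c$ denote an absolute constant that may change from line to line. Put $h=\min(\tau,1/b)$. Let $\bar g_j$ be the Lebesgue average of $g=g_s$ over $A_j=[jh,(j+1)h)$.

For $x,y\in A_j\cup A_{j+1}$ we have $|y-\varrho x|\le(1-\varrho)|x|+2h$. So the transition density from $x$ to $y$ is at least
$$p_j=(c\tau)^{-1}\exp(-\zeta z^2/2-4zh),\qquad z=|j|h .$$
By symmetry of $s$,
$$|g(x)-g(y)|\le|s(x,y)-g(x)|+|s(y,x)-g(y)|.$$
Average this over $x\in A_j$ and over $y\in A_{j+1}$ or $y\in A_j$, and use $v_s\le1$. Both $|\bar g_{j+1}-\bar g_j|$ and the average of $|g-\bar g_j|$ over $A_j$ are then at most
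$$2(hp_j)^{-1/2}\le c\,(\tau/h)^{1/2}\exp(\zeta z^2/4+2zh). \tag{15}$$

On the interval containing $t$, the density of $\phi$ is at least $e^{-I}/c$. Since $\phi(g^2)\le1$, the average of $g$ over that interval is at most $ch^{-1/2}e^{I/2}$ in absolute value. Applying (15) to the intervals between $t$ and zero, of which there are at most $b/h$, gives
$$|\bar g_0|\le c\,b\,\tau^{1/2}h^{-3/2}e^{I/2}.$$

Next sum (15) outwards from zero against the standard normal density. Since $\zeta\le1$ and $h\le1$,
$$\pi(|g-\bar g_0|)\le c\,\tau^{1/2}h^{-3/2}\int(1+|z|)\,e^{-z^2/4+c|z|}\,dz\le c\,\tau^{1/2}h^{-3/2}.$$
Thus $D^2\le c\,b^2\tau h^{-3}e^I$. The result follows from $h^{-3}\le\tau^{-3}+b^3$. $\square$
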